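# An angle dichotomy and convergence of the iterates for a hybrid memoryless quasi-Newton method under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakayama (2018) proved that a hybrid of a three-term conjugate gradient method and a memoryless Broyden method satisfies $\liminf\|g_k\|=0$ under the Wolfe conditions, if the level set is bounded and the gradient is Lipschitz continuous. We study the same method, with the scaling parameter bounded by a multiple of $y_k^Ty_k/s_k^Ty_k$. Suppose in addition that, near the stationary points on the limiting level, the Hessian is Hölder continuous and the gradient satisfies a linear error bound. We prove that the cosines of the angles between $d_k$ and $-g_k$ are either bounded away from zero or summable. In both cases the whole sequence converges to a stationary point along a path of finite length. Saddle points and nonisolated stationary points are allowed. When the Hessian is singular at such points, we need one more condition on the parameters, which Nakayama's recommended choice satisfies. The convergence is R-linear unless the normalized directions tend to a null vector of the limiting Hessian. An example shows that this exception occurs.

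## §1. Introduction

We consider the unconstrained problem
$$\min f(x),$$
where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$, and iterations of the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0. \tag{1.1}$$
We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Memoryless quasi-Newton methods, introduced by Shanno [16], obtain $d_{k+1}$ by updating the identity matrix with the pair $(s_k,y_k)$. They store no matrix and can be read as three-term conjugate gradient (CG) methods. Kou and Dai [6] damped the third term of the self-scaling memoryless BFGS direction. Nakayama, Narushima and Yabe [10] treated the spectral-scaling Broyden family. Nakayama [9] combined these constructions and proved that the resulting method satisfies
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.2}$$
The proof follows Gilbert and Nocedal [5] and Dai and Liao [3]. The later Riemannian version of Sakai and Iiduka [15] also has the conclusion (1.2).

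Statement (1.2) does not say that the gradients tend to zero or that the iterates converge. Such conclusions are usually derived from the angle condition
$$\inf_k\tau_k>0,\qquad \tau_k=\frac{-g_k^Td_k}{\|g_k\|\,\|d_k\|}; \tag{1.3}$$
see Absil, Mahony and Andrews [1]. For strongly convex functions, the derivation of (1.3) for a CG method goes back to Polak and Ribière [12]. For nonconvex functions, stronger guarantees are commonly obtained by adding restarts or other safeguards [2, 8, 11]. Untruncated CG and BFGS methods may fail even to satisfy (1.2), as shown by Powell [13] and, for arbitrary Wolfe constants but with unbounded level sets, by Diao [4].

This paper adds no safeguard to the method of [9] and allows arbitrary Wolfe steps. We assume a bound on the scaling parameter that covers every concrete choice in [9]. Under the assumptions of [9] on $f$, we first show that $\sum\tau_k\|g_k\|^2<\infty$, and that each nonstationary accumulation point lies between two stationary ones.

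Our main theorem also assumes a Hölder continuous Hessian and an error bound near the stationary points on the limiting level. It states that
$$\text{either}\quad\inf_k\tau_k>0\quad\text{or}\quad\sum_k\tau_k<\infty,$$
and that in both cases the iterates converge with finite length. If the Hessian is nonsingular at these points, the theorem holds for the full range of Broyden and damping parameters in [9]. Otherwise we need a further parameter condition, which the recommended method satisfies. Thus the recommended method converges to a single stationary point on every $C^3$ Morse–Bott function with a bounded level set, including functions with manifolds of saddle points. To our knowledge, neither the dichotomy nor this convergence result has appeared in the literature on these methods.

Section 2 recalls the method and its known properties. Section 3 proves the new results. Section 4 gives an example of the summable alternative.

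## §2. Preliminaries and previous results

### 2.1. Preliminaries

**Assumption 1.** The level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous with constant $L$ on an open convex neighborhood of $\mathcal L$.

We suppose that $g_k\ne0$ for all $k$, since the method stops otherwise. The step sizes satisfy the Wolfe conditions
$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{2.1}$$
where $0<\delta<\sigma<1$. With descent directions, $f(x_k)$ decreases strictly to a limit $f_*$, and $s_k^Ty_k>0$. Put
$$e_k=f(x_k)-f_*,\qquad G_k=\|g_k\|,\qquad Y_k=\|y_k\|,$$
$$\hat g_k=g_k/G_k,\qquad \hat y_k=y_k/Y_k,\qquad u_k=d_k/\|d_k\|,\qquad \chi_k=\hat y_k^Tu_k .$$
Then $\tau_k=-\hat g_k^Tu_k$, and (2.1) becomes
$$e_k-e_{k+1}\ge\delta\tau_kG_k\|s_k\|,\qquad \chi_kY_k\ge(1-\sigma)\tau_kG_k. \tag{2.2}$$
If $\|u_k-u_a\|\le1$ for $a\le k\le b$, then $u_k^Tu_a\ge1/2$, and hence
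$$\sum_{k=a}^b\|s_k\|\le2\|x_{b+1}-x_a\|\le2\operatorname{diam}\mathcal L. \tag{2.3}$$

The letters $c$ and $C$ denote positive constants that are independent of the iteration indices and may change from line to line.

### 2.2. The hybrid method

The search direction of [9] is
$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k+\zeta_{k+1}y_k, \tag{2.4}$$
where
$$\beta_{k+1}=\max\left\{\theta_k\frac{y_k^Tg_{k+1}}{d_k^Ty_k}-\Big(\hat\gamma_k+\theta_k\frac{y_k^Ty_k}{s_k^Ty_k}\Big)\frac{s_k^Tg_{k+1}}{d_k^Ty_k},\,0\right\}.$$
If $\beta_{k+1}=0$, then $\zeta_{k+1}=0$. Otherwise
$$\zeta_{k+1}=\nu_k\Big(\theta_k\frac{d_k^Tg_{k+1}}{d_k^Ty_k}+(1-\theta_k)\frac{y_k^Tg_{k+1}}{y_k^Ty_k}\Big).$$
For constants $1<\bar c<2$ and $0\le\bar\nu<1$, the parameters satisfy
$$0\le\theta_k\le\bar c^{\,2},\qquad 0\le\nu_k\le\begin{cases}\bar\nu&\text{if }\theta_k\le1,\\ \bar c/\sqrt{\theta_k}-1&\text{if }\theta_k>1.\end{cases} \tag{2.5}$$
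In particular, $\theta_k<4$ and $\nu_k\le\nu_*:=\max\{\bar\nu,\bar c-1\}<1$.

**Proposition 2.1** ([9, Proposition 3.1]). *If (2.5) holds, $\hat\gamma_k\ge0$ and $s_k^Ty_k>0$, then there is $c>0$ with $g_k^Td_k\le-c\|g_k\|^2$ for all $k$.*

In [9], the method is said to have **Property 1** if $\inf_kG_k>0$ implies $\hat\gamma_k\le C\|d_k\|$ for all $k$.

**Theorem 2.2** ([9, Theorem 3.6]). *Under Assumption 1, (2.1), (2.5) and Property 1, the method (1.1), (2.4) satisfies (1.2).*

Property 1 places no restriction on a sequence that satisfies (1.2). We therefore replace it by the stronger condition
$$0\le\kappa_k\le\bar\kappa,\qquad \kappa_k:=\hat\gamma_k\,\frac{s_k^Ty_k}{y_k^Ty_k}, \tag{2.6}$$
where $\bar\kappa$ is any constant. The four scalings considered in [9] are $y_k^Ty_k/s_k^Ty_k$, $s_k^Ty_k/s_k^Ts_k$, and their products with $\theta_k$. Each has $\kappa_k\le\max\{1,\theta_k\}$.

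## §3. Convergence of the iterates

Throughout this section, Assumption 1 holds and $\{x_k\}$ is generated by (1.1), (2.4) under (2.1), (2.5) and (2.6).

### 3.1. Basic estimates

Fix $k$, omit the subscript on $\theta_k,\nu_k,\kappa_k$, and put
$$p=g_{k+1}^T\hat y_k,\qquad m=\frac{g_{k+1}^Tu_k}{\chi_k},\qquad z=\theta m+(1-\theta)p,\qquad N=\theta p-(\theta+\kappa)m .$$
Write $d_{k+1}=v_k+\Lambda_ku_k$ with $\Lambda_k=\beta_{k+1}\|d_k\|$. If $N\le0$, then $v_k=-g_{k+1}$ and $\Lambda_k=0$. If $N>0$, then
$$v_k=-g_{k+1}+\nu z\hat y_k,\qquad \Lambda_k=N/\chi_k. \tag{3.1}$$

**Lemma 3.1.** *For all $k$,*
$$G_{k+1}+\|v_k\|+\Lambda_k\chi_k\le C\tau_{k+1}\|d_{k+1}\|, \tag{3.2}$$
$$\|u_{k+1}-u_k\|+\chi_k\le C\tau_{k+1},\qquad \tau_k\le C\frac{Y_k}{G_k}\tau_{k+1}. \tag{3.3}$$

*Proof.* Inequality (3.2) is clear if $N\le0$. Let $N>0$, $G=G_{k+1}$ and $W=-g_{k+1}^Td_{k+1}$. By (3.1) and $|p|\le G$,
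$$W=G^2-\nu(1-\theta)p^2-\theta(1+\nu)mp+(\theta+\kappa)m^2\ge\tfrac12(\theta+\kappa)m^2-8G^2 .$$
Proposition 2.1 gives $G^2\le CW$, and so $(\theta+\kappa)|m|\le C\sqrt W$. The left side of (3.2) is therefore at most
$$C\sqrt W\le CW/G=C\tau_{k+1}\|d_{k+1}\|.$$

Since $\big|\|d_{k+1}\|-\Lambda_k\big|\le\|v_k\|$, we have $\|u_{k+1}-u_k\|\le2\|v_k\|/\|d_{k+1}\|$. Also $\chi_k\|d_{k+1}\|\le\|v_k\|+\Lambda_k\chi_k$. These bounds give the first inequality in (3.3), and (2.2) then gives the second. ∎

By (3.3), we can fix $\lambda\in(0,1/2]$ such that $Y_k\le\lambda G_k$ implies $\tau_{k+1}\ge8\tau_k$. We call step $k$ *short* if $Y_k\le\lambda G_k$, and *long* otherwise. The ideas of estimating $u_{k+1}-u_k$ and of separating short from long steps are due to Gilbert and Nocedal [5].

Zoutendijk's condition [17] states that $\sum\tau_k^2G_k^2<\infty$. For the present method, the first power of $\tau_k$ suffices.

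**Lemma 3.2.** *For all $k$, we have $\sum_{j\ge k}\tau_jG_j^2\le Ce_k$.*

*Proof.* The sequence $\Phi_j=\tau_jG_j^2$ is bounded. A short step has $G_{j+1}\ge G_j/2$, so $\Phi_j\le\Phi_{j+1}/2$. A long step has $e_j-e_{j+1}\ge\delta\lambda\Phi_j/L$ by (2.2). In both cases
$$\Phi_j\le\tfrac12\Phi_{j+1}+C(e_j-e_{j+1}).$$
Iteration gives $\Phi_j\le C\sum_{l\ge0}2^{-l}(e_{j+l}-e_{j+l+1})$. Now sum over $j\ge k$. ∎

**Proposition 3.3.** *Statement (1.2) holds. Moreover, every nonstationary accumulation point lies in the open segment between two stationary accumulation points.*

*Proof.* By Lemmas 3.1 and 3.2, for every $\varepsilon>0$,
$$\sum_{k\ge1:\ G_k>\varepsilon}\|u_k-u_{k-1}\|<\infty. \tag{3.4}$$
If $\inf G_k>0$, then (3.4) and (2.3) give $s_k\to0$. All late steps are then short, which contradicts $\tau_k\le1$. This proves (1.2).

Let $x_{k_l}\to x'$ and $u_{k_l}\to u$, and let $0<\varepsilon<\|g(x')\|$. For large $l$, let $i_l<k_l<j_l$ be the nearest indices at which $G_k\le\varepsilon$. Then $i_l\to\infty$. By (3.4), the vectors $u_k$ with $i_l\le k<j_l$ tend uniformly to $u$. By (2.3), there are therefore accumulation points $x'-a_\varepsilon u$ and $x'+b_\varepsilon u$, with $a_\varepsilon,b_\varepsilon\ge0$, at which $\|g\|\le\varepsilon$.

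Let $\varepsilon\to0$ along a sequence for which both points converge. The limits are stationary accumulation points, so both differ from $x'$. ∎

### 3.2. Behavior near the stationary set

The set $Z=\{x\mid g(x)=0,\ f(x)=f_*\}$ is compact, and it is nonempty by (1.2). For the rest of Section 3 we add the following assumption.

**Assumption 2.** On a neighborhood of $Z$, the Hessian of $f$ exists and is Hölder continuous with some exponent $r\in(0,1]$, and
$$\operatorname{dist}(x,Z)\le C_0\|g(x)\|.$$

This is an error bound of the type used by Luo and Tseng [7]. Near minimizers of $C^2$ functions, it is equivalent to the Polyak–Łojasiewicz inequality [14].

Every subsequence with $G_k\to0$ approaches $Z$. Hence, for all $k$,
$$\operatorname{dist}(x_k,Z)\le CG_k,\qquad e_k\le\tfrac L2\operatorname{dist}(x_k,Z)^2\le CG_k^2. \tag{3.5}$$

Let $\bar x\in Z$ and $H=\nabla^2f(\bar x)$. Every nonzero eigenvalue $\mu$ of $H$ satisfies $|\mu|\ge1/C_0$. To see this, let $u$ be a corresponding unit eigenvector, and let $x'\in Z$ be nearest to $\bar x+tu$. As $t\downarrow0$,
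$$0=u^Tg(x')=\mu u^T(x'-\bar x)+o(t).$$
Thus $\operatorname{dist}(\bar x+tu,Z)\ge t-o(t)$, whereas $\|g(\bar x+tu)\|=|\mu|t+o(t)$. Consequently, all constants below are uniform in $\bar x$.

Let $\Pi$ be the orthogonal projector onto the range of $H$. For unit vectors $u$ in that range, put $\phi(u)=Hu/\|Hu\|$. Define
$$w_k=\|\Pi u_k\|,\qquad \bar u_k=\Pi u_k/w_k,\qquad \bar\tau_k=\tau_k/w_k,\qquad \bar\chi_k=\chi_k/w_k .$$
If $H$ is nonsingular, then $w_k=1$ and the bars can be ignored.

We call an interval of indices $[i,j]$ *$\psi$-regular at $\bar x$* if, for some $\ell$,
$$\|x_k-\bar x\|\le\ell\quad(i\le k\le j),\qquad \ell^r\le\psi\tau_{\min}^3,\qquad\text{where }\tau_{\min}=\min_{i\le k\le j}\tau_k .$$
On such an interval, the method behaves almost as it does on a quadratic function. The constants in the next two lemmas do not depend on $\psi$.

**Lemma 3.4.** *Let $\psi$ be sufficiently small and let $[i,j]$ be $\psi$-regular. For $i\le k\le j$,*
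$$\|(I-\Pi)\hat g_k\|\le C\ell^r,\qquad w_k\ge\tau_k/2. \tag{3.6}$$
*For $i\le k<j$,*
$$\hat y_k=\phi(\bar u_k)+O(\ell^r/\tau_{\min}),\qquad \bar\chi_k=\bar u_k^T\phi(\bar u_k)+O(\psi\tau_{\min}), \tag{3.7}$$
$$\bar\chi_kY_k\le2(1-\delta)\bar\tau_kG_k+C\psi\tau_{\min}Y_k, \tag{3.8}$$
$$\frac{\|v_k\|}{\|\Pi d_{k+1}\|}+\|\bar u_{k+1}-\bar u_k\|+\bar\chi_k\le C\bar\tau_{k+1},\qquad \bar\tau_k\le C_1\frac{Y_k}{G_k}\bar\tau_{k+1}. \tag{3.9}$$

*Proof.* Let $x'\in Z$ be nearest to $x_k$. Then $\|x'-\bar x\|\le2\ell$ and
$$g_k=H(x_k-x')+O(\ell^r\|x_k-x'\|).$$
With (3.5), this gives the first inequality in (3.6). The second follows from $\tau_k\le w_k+C\ell^r$.

Next, $y_k=w_k\|s_k\|\big(H\bar u_k+O(\ell^r/w_k)\big)$. This gives (3.7) and $Y_k\ge cw_k\|s_k\|$. We also have
$$f(x_{k+1})-f(x_k)=g_k^Ts_k+\tfrac12s_k^Ty_k+O(\ell^r\|s_k\|^2).$$
Inserting this in the first Wolfe condition and dividing by $w_k\|s_k\|$ gives (3.8).

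Finally,
$$\Pi d_{k+1}=\Pi v_k+\Lambda_kw_k\bar u_k,\qquad \tau_{k+1}\|d_{k+1}\|=\bar\tau_{k+1}\|\Pi d_{k+1}\|,$$
and $\bar\chi_k\le2$ by (3.7). So (3.9) follows from (3.2) in the same way as (3.3) did. ∎

The next lemma treats steps along which the gradient moves almost directly toward zero, or almost directly away from zero. Put $c_2=\delta/(4C_1)$ and
$$M_k=\max\{\bar\chi_k,\ 2\bar\tau_k-\bar\chi_k\},\qquad U_k=(2+c_2)\bar\tau_k+\bar\chi_k .$$
Both quantities are at least $\bar\tau_k$.

**Lemma 3.5.** *There are $\varrho,\omega\in(0,1)$ such that the following holds for sufficiently small $\psi$. Let $[i,j]$ be $\psi$-regular, $i\le k\le j-2$ and $\bar\tau_{k+1}\le\psi$.*

1. *If $\|\hat g_{k+1}+\hat y_k\|\le\psi$, then $M_k\le\varrho M_{k+1}$.*
2. *If $\|\hat g_k-\hat y_k\|\le\psi$, then $U_k\le\varrho\,(G_{k+1}/G_k)^{2-\omega}U_{k+1}$.*

*Proof.* Write $\tau,\chi,\tau_+,\chi_+$ for $\bar\tau_k,\bar\chi_k,\bar\tau_{k+1},\bar\chi_{k+1}$, and put $G=G_{k+1}$. Let $\mathcal E$ denote any quantity of size $O(\psi\tau_+)$. Define
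$$t=(\bar u_{k+1}-\bar u_k)^T\hat y_k,\qquad b=-\frac{\hat g_{k+1}^Tu_k}{w_k}=\frac{\tau G_k-\chi Y_k}{G}.$$
The function $F(u)=u^THu/\|Hu\|$ satisfies, for unit vectors $u$ and $u+\Delta$ in the range of $H$,
$$F(u+\Delta)=F(u)+2\Delta^T\phi(u)+O\big(\|\Delta\|^2+|F(u)|\,\|\Delta\|\big).$$
Hence Lemma 3.4 gives
$$\chi_+=\chi+2t+\mathcal E,\qquad \tau_+=b-\hat g_{k+1}^T(\bar u_{k+1}-\bar u_k)+\mathcal E. \tag{3.10}$$

*Part 1.* Here $\tau_+=b+t+\mathcal E$, so
$$M_{k+1}=\chi+2\max\{t,\,b-\chi\}+\mathcal E. \tag{3.11}$$
Put $c_1=(1-\nu_*)/(8(4+\bar\kappa))$. We claim that $b\le(1+c_1)\chi$ implies $t\ge c_1\chi+\mathcal E$.

Since $\tau_{k+1}<1$, formula (3.1) applies. With $D=\|\Pi d_{k+1}\|$,
$$\bar u_{k+1}=\frac{\Pi v_k}{D}+\frac{N}{\chi D}\,\bar u_k,\qquad \Big|\frac N{\chi D}-1\Big|\le\frac{\|v_k\|}D\le C\tau_+ .$$
By (3.7) and (3.9), it follows that $t=v_k^T\hat y_k/D+\mathcal E$ and $D\le2N/\chi$.

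Suppose that $b\le(1+c_1)\chi$. Then $m=-bG/\chi\ge-(1+c_1)G$. Also $-p\ge(1-\psi^2/2)G\ge(1-c_1)G$. Therefore $N\le2(4+\bar\kappa)G$ and
$$v_k^T\hat y_k=-(1-\nu)p+\nu\theta(m-p)\ge\big((1-\nu_*)(1-c_1)-8c_1\big)G\ge\tfrac12(1-\nu_*)G .$$
These bounds prove the claim. With $B=\max\{c_1\chi,\,b-\chi\}$, equation (3.11) now gives
$$M_{k+1}\ge\chi+2B+\mathcal E. \tag{3.12}$$

We next show that, with $\bar q=(1+\sigma)/2$,
$$M_k\le\chi+2\bar qB+\mathcal E. \tag{3.13}$$
This is clear if $\tau\le\chi$. If $\tau>\chi$, then (2.2) gives $Y_k\ge(1-\sigma)G_k$. Moreover,
$$G_k\ge-g_k^T\hat y_k=Y_k-p\ge Y_k+(1-\psi^2/2)G .$$
Thus $G/G_k\le\bar q$ for small $\psi$, and
$$(\tau-\chi)G_k=bG+\chi(Y_k-G_k)\le(b-\chi+\psi^2\chi/2)G .$$
Since $M_k=\chi+2(\tau-\chi)$ in this case, (3.13) follows.

Because $B\ge c_1\chi$, inequalities (3.12) and (3.13) imply
$$M_k\le\frac{1+2\bar qc_1}{1+2c_1}M_{k+1}+C\psi\tau_+ .$$
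As $\tau_+\le M_{k+1}$, Part 1 follows for small $\psi$.

*Part 2.* Put $q=G/G_k$ and $a=Y_k/G_k$. From $g_{k+1}=g_k+Y_k\hat y_k$ we obtain
$$\|\hat g_{k+1}-\hat y_k\|\le\psi,\qquad q\ge1,\qquad 1-\psi^2\le q-a\le1 .$$
So $\tau_+=b-t+\mathcal E$, and (3.10) gives $2\tau_++\chi_+=2b+\chi+\mathcal E$. Since $b=(\tau-\chi a)/q$,
$$q^2(2\tau_++\chi_+)=2\tau+\chi+(q-1)(2\tau-\chi a)+q^2\mathcal E .$$
By (3.8), $2\tau-\chi a\ge2\delta\tau-C\psi q\tau_+$. For small $\psi$ we conclude that
$$q^2U_{k+1}\ge2\tau+\chi+2\delta(q-1)\tau+\tfrac12c_2q^2\tau_+ .$$

If $q-1\ge c_2/(2\delta)$, then $2\delta(q-1)\tau\ge c_2\tau$. Otherwise $a\le c_2/\delta$ for small $\psi$, and (3.9) gives $\tau\le\tau_+/4$. In both cases
$$q^2U_{k+1}\ge U_k+\tfrac14c_2q^2\tau_+ .$$
By (3.9), $U_k\le Cq\tau_+$. Hence $q^2U_{k+1}\ge(1+cq)U_k$. The weighted arithmetic–geometric mean inequality gives $1+cq\ge(1+c)q^{\omega}$ with $\omega=c/(1+c)$. This proves Part 2. ∎

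We now fix $\psi$ so that Lemmas 3.4 and 3.5 hold. The next lemma limits the decrease of $\tau_k$ on a regular interval, however many steps the interval contains.

**Lemma 3.6.** *There is $c_3\in(0,1]$ such that every $\psi$-regular interval $[i,j]$ satisfies*
$$\tau_j^{\omega/2}\ge c_3w_j\tau_i .$$

*Proof.* Fix $\varepsilon_0>0$ sufficiently small compared with $\psi$. Let $a$ be the smallest index in $[i,j]$ with $\sum_{a<k\le j}\bar\tau_k\le\varepsilon_0$. Either $a=i$, or $\sum_{k=a}^j\bar\tau_k>\varepsilon_0$. In both cases this last sum is at least $\varepsilon_0\tau_i$. It therefore suffices to prove
$$\sum_{k=a}^j\bar\tau_k\le C\tau_j^{\omega/2}/w_j. \tag{3.14}$$

By (3.7) and (3.9), $\hat y_k=\hat y+O(\varepsilon_0)$ for $a\le k<j$, where $\hat y=\phi(\bar u_j)$. Let $G_*=G_{k_*}$ be the minimum of $G_k$ on $[a,j]$. Let $i_1$ and $i_2$ be the first and last indices in $[a,j]$ with $G_k\le G_*/\varepsilon_0$.

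For $a\le k<i_1$, the vector $g_{k_*}-g_k$ is a positive combination of vectors $\hat y+O(\varepsilon_0)$, and $G_*<\varepsilon_0G_k$. Hence $\hat g_k=-\hat y+O(\varepsilon_0)$. Likewise, $\hat g_k=\hat y+O(\varepsilon_0)$ for $i_2<k\le j$. We estimate three ranges of indices, going backward from $j$.

*The range $i_2\le k\le j$.* Here $G_k$ is nondecreasing, so (3.9) gives $U_k\le C(G_{k+1}/G_k)\bar\tau_{k+1}$ for $k<j$. Use this bound for $k=i_2$ and $k=j-1$, and Part 2 of Lemma 3.5 for the indices in between. We obtain
$$\bar\tau_k\le C\varrho^{\,j-k}(G_j/G_k)^{2-\omega}\bar\tau_j .$$
Lemma 3.2 and (3.5) give $\tau_jG_j^2\le Ce_k\le CG_k^2$. Thus $\bar\tau_k\le C\varrho^{\,j-k}\tau_j^{\omega/2}/w_j$.

*The range $i_1\le k<i_2$.* Since $\hat y_k^T\hat y\ge1/2$,
$$\sum_{k=i_1}^{i_2-1}\frac{Y_k}{G_k}\le\frac{2\|g_{i_2}-g_{i_1}\|}{G_*}\le\frac4{\varepsilon_0}.$$
By (3.9) and the arithmetic–geometric mean inequality,
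$$\bar\tau_{i_2-l}\le\Big(\frac{4C_1}{\varepsilon_0l}\Big)^l\bar\tau_{i_2}\qquad(1\le l\le i_2-i_1).$$
The sum over this range is therefore at most $C\bar\tau_{i_2}$.

*The range $a\le k<i_1$.* If this range is nonempty, then $Y_{i_1-1}\le2G_{i_1-1}$, so (3.9) gives $M_{i_1-1}\le C\bar\tau_{i_1}$. Part 1 of Lemma 3.5 applies for $a\le k\le i_1-2$. The sum over this range is therefore at most $C\bar\tau_{i_1}$.

The three estimates together give (3.14). ∎

### 3.3. Global convergence

When $H$ is singular, we must keep the factor $w_j$ in Lemma 3.6 away from zero. We use the following property.

**Property 2.** There is $\tilde c>0$ such that, for all $k$,
$$\|d_{k+1}\|^2\ge\beta_{k+1}^2\|d_k\|^2+\tilde c\,\|g_{k+1}\|^2 .$$

For two-term CG methods with exact line searches, this is a classical identity with $\tilde c=1$. For (2.4), it holds with inexact steps under a condition on the parameters alone.

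**Proposition 3.7.** *The method has Property 2 if, for some $\bar\theta<2$ and all $k$,*
$$\theta_k\le\bar\theta,\qquad \kappa_k\nu_k^2(\theta_k-1)^2\le(1-\nu_k)\theta_k(2-\theta_k). \tag{3.15}$$

*Proof.* The case $\beta_{k+1}=0$ is clear. Otherwise put $G=G_{k+1}$ and $X=p-m$, so that $p=z+\theta X$ and $N=\theta X-\kappa m$. By (3.1),
$$\begin{aligned}\|d_{k+1}\|^2-\Lambda_k^2&=G^2-2\nu zp+\nu^2z^2+2N(\nu z-m)\\&=(G^2-p^2)+(1-\nu)^2z^2+\theta(2-\theta)X^2+2\kappa(1-\nu)m^2+2\kappa\nu(\theta-1)mX .\end{aligned}$$
The sum of the last two terms is at least
$$-\frac{\kappa\nu^2(\theta-1)^2}{2(1-\nu)}X^2\ge-\tfrac12\theta(2-\theta)X^2.$$
Hence
$$\|d_{k+1}\|^2-\Lambda_k^2\ge(G^2-p^2)+(1-\nu_*)^2z^2+\tfrac14(2-\bar\theta)(\theta X)^2\ge\tilde c\,G^2 .\qquad∎$$

Put $\eta=r\omega/100$. The next lemma shows that a single late index with $\tau_i\ge e_i^\eta$ forces the angle condition for the entire sequence.

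**Lemma 3.8.** *Suppose that $\nabla^2f$ is nonsingular on $Z$, or that the method has Property 2. There is $k_0$ such that, if $\tau_i\ge e_i^\eta$ for some $i\ge k_0$, then $\inf_k\tau_k>0$.*

*Proof.* Put $\varepsilon=(c_3\tau_i^2/2)^{2/\omega}$. Then $ce_i^{r/25}\le\varepsilon\le\tau_i$. We prove by induction that $\tau_j\ge\varepsilon$ for all $j\ge i$. Let $j>i$, and assume that $\tau_k\ge\varepsilon$ for $i\le k<j$.

As in the usual Łojasiewicz length estimate (see [1]), (2.2) and (3.5) give
$$\sum_{k=i}^{j-1}\|s_k\|\le\frac C\varepsilon\sum_{k=i}^{j-1}\frac{e_k-e_{k+1}}{\sqrt{e_k}}\le\frac{C\sqrt{e_i}}\varepsilon .$$
Let $\bar x\in Z$ be nearest to $x_i$. By (3.5) and Lemma 3.2, $\|x_i-\bar x\|\le C\sqrt{e_i/\tau_i}$. So $x_i,\dots,x_j$ lie within $\ell=C\sqrt{e_i}/\varepsilon$ of $\bar x$, and
$$\ell^r/\varepsilon^{10}\le Ce_i^{\,r/2-11r/25}. \tag{3.16}$$
The right side does not depend on $j$ and tends to zero as $i\to\infty$.

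For $i\le k<j$ we have $Y_k\le Le_k/(\delta\varepsilon G_k)\le CG_k/\varepsilon$. Hence $\chi_k\ge c\varepsilon^2$ by (2.2), and $\tau_{\min}\ge c\varepsilon^2$ by (3.3). In view of (3.16), the interval $[i,j]$ is $\psi$-regular at $\bar x$ if $k_0$ is large.

We claim that $w_j\ge\tau_i/2$. This is clear if $H$ is nonsingular. Otherwise we use Property 2. Let $i\le k<j$. Since $|m|\le G_{k+1}/\chi_k$, formula (3.1) gives $\|d_{k+1}\|\le CG_{k+1}/\chi_k^2$; this also holds when $\beta_{k+1}=0$. Property 2 then yields
$$\Lambda_k/\|d_{k+1}\|\le1-c\chi_k^4\le1-c\varepsilon^8 .$$
By (3.2), (3.6) and (3.7),
$$\|(I-\Pi)v_k\|/\|d_{k+1}\|\le C\ell^r/\varepsilon^2 .$$
For $\xi_k=\|(I-\Pi)u_k\|$ and large $k_0$, it follows from (3.16) that
$$\xi_{k+1}\le(1-c\varepsilon^8)\xi_k+C\ell^r/\varepsilon^2\le\max\{\xi_k,1/2\}.$$
As $w_k^2+\xi_k^2=1$, we get $w_j\ge\min\{w_i,\sqrt3/2\}\ge\tau_i/2$, as claimed.

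Lemma 3.6 now gives $\tau_j^{\omega/2}\ge c_3\tau_i^2/2$, that is, $\tau_j\ge\varepsilon$. ∎

It remains to treat the opposite case.

**Lemma 3.9.** *If $\tau_k<e_k^\eta$ for all large $k$, then $\sum_k\tau_k<\infty$.*

*Proof.* Short steps have $\tau_k\le\tau_{k+1}/2$. Hence
$$\sum_{k\le j}\tau_k\le2\tau_j+2\sum_{k\text{ long}}\tau_k ,$$
and it suffices to sum over long steps. For small $E>0$, let
$$J=\{k\mid E/2<e_k\le E\},\qquad \rho=E^{r\eta/3}.$$
We show that the long steps in $J$ contribute $O(\rho)$. Summation over $E=2^{-l}$ then proves the lemma.

On $J$ we have $G_k\ge c\sqrt E$. By (2.2), a step with $\|s_k\|\ge\sqrt E/\rho$ has $\tau_k\le C\rho(e_k-e_{k+1})/E$. Such steps contribute $O(\rho)$ in total.

Call the remaining long steps in $J$ *transversal*. They satisfy
$$Y_k\ge c\sqrt E,\qquad G_k\le C\sqrt E/\rho,\qquad Y_k/\|s_k\|\ge c\rho. \tag{3.17}$$
We count them.

By Lemma 3.2, $\sum_{k\in J}\tau_k\le C$. By (3.3), $J$ splits into boundedly many intervals to which (2.3) applies, so $\sum_{k\in J}\|s_k\|\le C$. For a small fixed $c_4>0$, we can therefore split $J$ into $O(\rho^{-1/r})$ intervals such that
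$$\sum_{k=a}^{b-1}\big(\|s_k\|+\|u_{k+1}-u_k\|\big)\le(c_4\rho)^{1/r}$$
whenever $a<b$ belong to the same interval.

Let $a$ and $b$ be the first and last transversal steps in one such interval. By (3.5) and (3.17), $\operatorname{dist}(x_a,Z)\le C\sqrt E/\rho$. Also $\|s_b\|<\sqrt E/\rho=o(\rho^{1/r})$. For small $E$, the Hölder continuity of the Hessian gives
$$y_k/\|s_k\|=\nabla^2f(x_a)u_a+O(c_4\rho)\qquad(a\le k\le b),$$
with an implied constant independent of $c_4$. If $c_4$ is small, the last inequality in (3.17) shows that $\hat y_k^T\hat y_a\ge1/2$. Consequently,
$$\sum_{k=a}^{b-1}Y_k\le2\|g_b-g_a\|\le C\sqrt E/\rho .$$
By the first inequality in (3.17), the interval contains $O(1/\rho)$ transversal steps.

Thus $J$ contains $O(\rho^{-1-1/r})$ transversal steps. Each has $\tau_k<E^\eta=\rho^{3/r}$, so together they contribute $O(\rho^{2/r-1})=O(\rho)$. ∎

We can now state the main theorem.

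**Theorem 3.10.** *Suppose that Assumptions 1 and 2 hold. Consider the method (1.1), (2.4) with (2.5), (2.6) and any step sizes satisfying the Wolfe conditions (2.1). Suppose that $\nabla^2f$ is nonsingular on $Z$, or that the method has Property 2. Then*
$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,$$
*and $x_k$ converges to a stationary point $x_*$. In particular, $\lim_{k\to\infty}\|g_k\|=0$. Moreover, exactly one of the following holds.*

1. *$\inf_k\tau_k>0$. In this case $f(x_k)\to f_*$ Q-linearly and $x_k\to x_*$ R-linearly.*
2. *$\sum_k\tau_k<\infty$. In this case $d_k/\|d_k\|$ converges to a unit vector $u$, and $x_k\to x_*$ R-linearly if $\nabla^2f(x_*)u\ne0$.*

*Proof.* The dichotomy follows from Lemmas 3.8 and 3.9.

In the first case, (2.2) gives $\|s_k\|\ge Y_k/L\ge cG_k$. With (3.5), we obtain
$$e_k-e_{k+1}\ge cG_k^2\ge ce_k,\qquad \|s_k\|\le Ce_k/G_k\le C\sqrt{e_k}.$$
This proves finite length and both rates.

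In the second case, (3.3) shows that $u_k$ converges to some $u$, and (2.3) gives finite length. In both cases the limit $x_*$ is stationary by (1.2).

Suppose finally that the second case holds with $\nabla^2f(x_*)u\ne0$. Put $R_k=\sum_{j\ge k}\|s_j\|$. Then $x_*-x_k=R_k(u+o(1))$, so there is an index $a$ with $G_k\ge cR_k$ for all $k\ge a$. For these $k$,
$$Y_k/G_k\le C\|s_k\|/R_k\le C\log(R_k/R_{k+1}).$$
By (3.3), $\tau_{a+l}\le1$ and the arithmetic–geometric mean inequality,
$$\tau_a\le\Big(\frac Cl\log\frac{R_a}{R_{a+l}}\Big)^l\qquad(l\ge1).$$
Hence $\|x_{a+l}-x_*\|\le R_{a+l}\le R_a\exp(-l\tau_a/C)$. ∎

We end the section with concrete parameters. Condition (3.15) holds whenever $\theta_k=1$, and also whenever $\nu_k=0$ and $\theta_k\le\bar\theta<2$. The choice recommended in [9, (3.18)] is
$$\theta_k=1+\min\Big\{\Big|\frac{g_{k+1}^Td_k}{g_k^Td_k}\Big|,\,0.2\Big\},\qquad \nu_k=0.8. \tag{3.18}$$
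It satisfies (2.5). With any of the four scalings in Section 2.2, it also satisfies (3.15): the left side of the second inequality is at most $0.031$, and the right side is at least $0.192$.

Recall that $f$ is a *Morse function* if its Hessian is nonsingular at every stationary point. It is a *Morse–Bott function* if its stationary set is locally a submanifold whose tangent space is the kernel of the Hessian.

**Corollary 3.11.** *Let $f\in C^3(\mathbb R^n)$ have a bounded level set $\mathcal L$, and let the step sizes satisfy (2.1).*

1. *If $f$ is a Morse function, then $x_k$ converges R-linearly to a stationary point for all parameters satisfying (2.5) and (2.6).*
2. *If $f$ is a Morse–Bott function, then $x_k$ converges with finite length to a stationary point for all parameters satisfying (2.5), (2.6) and (3.15). This includes (3.18) with each of the four scalings.*

*Proof.* Assumption 1 holds because $\mathcal L$ is bounded and $f$ is $C^2$. In both cases, $Z$ is a finite disjoint union of compact submanifolds. If $x$ is close to $Z$ and $\bar x\in Z$ is nearest to $x$, then $x-\bar x$ is orthogonal to $\ker\nabla^2f(\bar x)$. The Hessian has locally constant rank on $Z$, so Taylor's formula and compactness give $\|g(x)\|\ge c\|x-\bar x\|$. Thus Assumption 2 holds. Apply Proposition 3.7 and Theorem 3.10. ∎

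## §4. An example

The second alternative in Theorem 3.10 can occur, and then a linear rate can fail. As in Powell's constructions [13], we prescribe the iterates first and then fit a function to them.

**Proposition 4.1.** *For any $0<\delta<\sigma<1$, there are $f\in C^\infty(\mathbb R^2)$ and a sequence generated with (3.18) and Wolfe steps such that all assumptions of Theorem 3.10 hold, $\sum\tau_k<\infty$, and neither $x_k$ nor $f(x_k)$ converges R-linearly.*

*Proof.* All steps will satisfy $g_{k+1}^Td_k=0$. Then the second Wolfe condition holds, $\theta_k=1$, and for any of the four scalings
$$d_{k+1}=-g_{k+1}+\Lambda_ku_k,\qquad \Lambda_k=\frac{\max\{g_{k+1}^Ty_k,0\}}{u_k^Ty_k}.$$

Number the iterates from $K-1$, where $K$ is large. For $k\ge K$, put $G_k=\exp(-\sqrt k)$ and define acute angles by
$$t_K=2^{-K},\qquad \tan t_{k+1}=\frac{\sin t_k}{\cos t_k+G_{k+1}/G_k}.$$
Since $G_{k+1}/G_k\ge1/2$, we have $t_k=O((2/3)^k)$, uniformly in $K$. Starting from an orthonormal pair $u_{K-1},\hat g_K$, define
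$$u_k=\cos t_k\,u_{k-1}-\sin t_k\,\hat g_k,\qquad \hat g_{k+1}=-\sin t_k\,u_{k-1}-\cos t_k\,\hat g_k,$$
and put $g_k=G_k\hat g_k$ and $s_k=k^{-2}u_k$. Then
$$g_{k+1}^Tu_k=0,\qquad \tau_k=\sin t_k,\qquad \Lambda_k=G_{k+1}\cot t_{k+1}.$$
So these directions obey the recursion of the method.

Choose coordinates so that $u_k\to(1,0)$ and $x_k\to0$, and denote components by superscripts. Then $x_k^{(1)}\sim-1/k$, while $x_k^{(2)}$ and $g_k^{(1)}/g_k^{(2)}$ are $O((2/3)^k)$. There is a compactly supported $h\in C^\infty(\mathbb R)$ with
$$h(x_k^{(1)})=x_k^{(2)}-g_k^{(2)},\qquad h'(x_k^{(1)})=-g_k^{(1)}/g_k^{(2)}\qquad(k\ge K).$$
Indeed, multiply the corresponding affine functions by cutoff functions with disjoint supports of radius $k^{-3}$, and add them. The data decay faster than every power of $k$, so the series converges uniformly with all derivatives.

Let $\varphi\in C^\infty(\mathbb R^2)$ tend to infinity at infinity, have $0$ as a regular value, and equal $x^{(2)}$ near the origin. Define
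$$f(x)=\tfrac12\,\varphi\big(x^{(1)},\,x^{(2)}-h(x^{(1)})\big)^2 .$$
This function has bounded level sets and satisfies Assumption 2 with $f_*=0$. For large $K$ and all $k\ge K$,
$$\nabla f(x_k)=g_k,\qquad f(x_k)=\tfrac12G_k^2\big(1+O((2/3)^{2k})\big).$$
Hence
$$f(x_k)-f(x_{k+1})\ge cG_k^2/\sqrt k\ge k^{-2}G_k\sin t_k=-g_k^Ts_k ,$$
which gives the first Wolfe condition.

It remains to supply a steepest descent first step. Put $x_{K-1}=x_K-Ru_{K-1}$, where $R$ is independent of $K$ and so large that $f(x_{K-1})\ge2$. Modify $f$ smoothly in a small disc around this point, keeping $f\ge1$ there, so that
$$\nabla f(x_{K-1})=-G_K\tan t_K\;u_{K-1}.$$
Then $\Lambda_{K-1}=G_K\cot t_K$, as required, and the first step satisfies (2.1) for large $K$. The modification affects neither the later iterates nor Assumption 2.

Finally, $\sum\tau_k<\infty$, $\|x_k\|\sim1/k$ and $f(x_k)\sim\frac12\exp(-2\sqrt k)$. ∎

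## §5. Conclusions

Under the scaling bound (2.6), a local error bound and a Hölder continuous Hessian, we have strengthened the conclusion $\liminf\|g_k\|=0$ of [9] to convergence of the whole sequence with finite length. When the Hessian is singular on the limiting stationary set, the proof also uses Property 2, which the recommended parameters satisfy. The result rests on a dichotomy: either the angle condition holds without being enforced, or the search directions converge. We do not know whether Property 2 can be dropped, or whether a merely continuous Hessian suffices.
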